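# Dependent Rounding with Upper and Lower Quotas on Every Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar and Li round a fractional k-median solution to a random set of exactly $k$ facilities with the prescribed marginals. Their bundles control the number of open facilities in a few chosen sets. We ask whether this number can be controlled in every ball, from above as well as from below.

We show that it can in every finite metric space, if radii may be stretched by a constant. In expected polynomial time we sample exactly $k$ facilities with the prescribed marginals. In every outcome, the number of open facilities in a ball of radius $r$ is at most the fractional volume within radius $8r$, rounded up, and at least the volume within radius $r/7.5$, rounded down. The best stretch for either bound alone is exactly 3. Below 3, the error can be linear in $k$.

We also show that, for any point of a matroid base polytope, some base meets all the upper bounds with the optimal stretch 3. This is an existence theorem and does not preserve marginals.

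## 1 Introduction

In this paper, we study how closely a random set of $k$ facilities can follow a fractional one. An instance of the k-median problem consists of a finite metric space $(\mathcal F\cup\mathcal C,d)$ and an integer $k\ge1$. We open $k$ facilities from $\mathcal F$, and each client in $\mathcal C$ pays its distance to the nearest one. The standard relaxation is

$$\text{LP(1)}\qquad \min\sum_{i,j}d(i,j)x_{i,j}\quad\text{s.t.}\quad \sum_i x_{i,j}=1,\quad 0\le x_{i,j}\le y_i\le 1,\quad \sum_i y_i=k .$$

A recent preprint [18] places the approximation threshold of the problem at $1+2/e$. Less is known about the random sets that can realize a given vector $y$. The rounding of Charikar and Li [7] opens exactly $k$ facilities, opens each $i$ with probability $y_i$, and connects each client at an expected cost of at most 3.25 times its fractional cost. It forms disjoint bundles, opens at most one facility per bundle, and opens at least one per matched pair of bundles. Elsewhere it relies on negative correlation. Nothing prevents it from opening two very close facilities that lie in no common bundle.

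We ask for guarantees like those of the bundles on all balls at once. For $p\in\mathcal F\cup\mathcal C$, let $B(p,r)$ be the set of facilities at distance at most $r$ from $p$. Let $\mathrm{vol}(A)=\sum_{i\in A}y_i$. A set $S\subseteq\mathcal F$ meets the *lower quotas with stretch* $c$ if

$$|S\cap B(p,cr)|\ \ge\ \lfloor \mathrm{vol}(B(p,r))\rfloor\qquad\text{for all $p$ and all $r\ge0$},$$

and it meets the *upper quotas with stretch* $c$ if

$$|S\cap B(p,r)|\ \le\ \lceil \mathrm{vol}(B(p,cr))\rceil\qquad\text{for all $p$ and all $r\ge0$}.$$

Is every $y$ the marginal vector of a distribution on $k$-sets that meet both kinds of quota with constant stretch? On the line, systematic sampling [15] achieves stretch 1. In general some stretch is necessary, because every set system can be realized by balls.

Lower quotas are well studied. Ebadian and Micha [11], building on the greedy capture rule of Chen et al. [8], sample one member from each of $k$ unit bundles. Lower quotas with stretch 3 follow from their construction. Harris et al. [13] cover balls of volume less than one with prescribed probabilities. Neither work limits how many facilities open near a point.

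The upper bounds we know of concern a quota of one. Haxell's theorem on independent transversals [14] and its weighted form by Aharoni, Berger and Ziv [4] produce sets that are separated at one fixed radius. So do the roundings for fair max-min diversification by Addanki et al. [1] and by Mestre, Trinh and Wirth [17]. The basic rounding of Byrka et al. [5] closes the neighbours of each facility it opens, but opens $k$ facilities only in expectation. The local pivotal method of survey sampling [12] aims at well-spread samples with exact marginals, but we know of no worst-case quota guarantee for it.

### 1.1 Our results

We answer the question affirmatively. Our algorithm opens exactly $k$ facilities, has marginals $y$, and always meets the lower quotas with stretch 7.5 and the upper quotas with stretch 8 (Theorem 1). Other parameters give stretch $3+\epsilon$ for the lower quotas and $O(1/\epsilon)$ for the upper ones. The quotas have no additive slack beyond the floor and the ceiling. To our knowledge, no earlier rounding for general metrics gives upper quotas for all radii and volumes, even without the lower quotas.

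For either kind of quota alone we attain stretch 3, which is optimal (Theorem 2). We do not determine the best stretch for both kinds together with exact marginals. It lies between 3 and 8.

The quotas and the marginals imply a constant per-client guarantee. This gives an algorithm for k-median with arbitrary lower and upper bounds on the number of facilities in balls, which distorts their radii but not their counts (Theorem 3). The per-client constant is 60, much larger than that of [7], and we do not prove negative correlation. The strongly Rayleigh form of negative dependence is in fact incompatible with upper quotas (Lemma 7).

Finally, as in [7], we replace the cardinality constraint by a matroid. Every point of a base polytope has a base that meets its upper quotas with the optimal stretch 3 (Theorem 4). This extends Haxell-type separation from one radius and a quota of one to all radii and all quotas. The proof is topological and gives neither marginals nor a polynomial-time algorithm.

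## 2 The rounding algorithm

We first give an overview. The algorithm moves the fractional mass between facilities, working from small distances to large ones. At each scale it first opens a facility wherever a small ball still contains a full unit of mass. This secures the lower quotas. It then merges nearby fractional facilities until those that remain are far apart. From that point a small ball can gain at most one more open facility, which secures the upper quotas.

The difficulty is to merge without bias and without sending mass far away. If facilities are merged two at a time, as in [12,19], a piece of mass may be handed along a long chain of neighbours. We instead let one facility absorb its whole neighbourhood in a single step, and choose that facility from the stationary distribution of a Markov chain. The first phase adapts greedy capture [8,11], and the geometric scales follow the doubling algorithm of [6].

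Now we give the details. The input is any rational $y\in[0,1]^{\mathcal F}$ with $\mathrm{vol}(\mathcal F)=k$. Distinct points may be at distance zero.

Facility $i$ starts with $y_i$ units of *mass*, whose *origin* is $i$. We record how much mass of each origin every facility currently holds, and write $z_u$ for the total held by $u$. The *offset* of a piece of mass is the distance from its origin to its holder. A facility $u$ is *open* if $z_u=1$, *closed* if $z_u=0$, and *undecided* otherwise. Mass held by undecided facilities is *free*.

A *move* of an undecided facility $u$ transfers mass to $u$ from other undecided facilities, keeping $z_u\le1$. Thus open and closed facilities never change, and at most one facility opens in a move.

Fix rational constants $\tau>1$ and $\beta>0$. Choose $s_1>0$ so that $\beta s_1$ is smaller than every positive distance, and put

$$s_t=\tau^{t-1}s_1,\qquad R_0=0,\qquad R_t=s_1+\dots+s_t<\tfrac{\tau}{\tau-1}s_t .$$

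Stage $t=1,2,\dots$ consists of a covering phase followed by a separating phase. We stop after the first stage in which $s_t$ is at least the diameter of the space, and output the set $S$ of open facilities. In the analysis, all later stages are regarded as empty.

### 2.1 Contests

Both phases use the same random step. Let $H$ be a nonempty set of undecided facilities. Suppose that each $u\in H$ has a specified move, possibly empty, that takes mass only from members of $H$. Let $g_u$ be the change this move would cause in $z$.

**Lemma 1.** *There is a probability distribution $\lambda$ on $H$ with $\sum_{u\in H}\lambda_u g_u=0$.*

*Proof.* We have $0\le g_u(u)\le1$, $g_u(v)\le0$ for $v\ne u$, and $\sum_{v\in H}g_u(v)=0$. So the matrix $P$ with $P(u,u)=1-g_u(u)$ and $P(u,v)=-g_u(v)$ for $v\ne u$ is stochastic. Let $\lambda$ be a stationary distribution of $P$. Then $\sum_u\lambda_ug_u(v)=\lambda_v-(\lambda P)_v=0$ for every $v\in H$. ∎

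A *contest* on $H$ draws a *winner* from $\lambda$ and performs the winner's move. It leaves the expectation of $z$ unchanged. Contests are instances of the splitting method of Deville and Tillé [10]. The step of dependent rounding in [19] is a contest between two facilities.

### 2.2 Covering phase

Call a ball *full* if at least one unit of free mass has its origin in it. The covering phase of stage $t$ is as follows.

1. While there is a full ball $B(p,\rho)$ with $2\rho\le\beta s_t$, choose one with the smallest $\rho$ and perform step 2.
2. Let $H$ be the set of undecided facilities that hold mass originating in this ball. Run a contest on $H$, in which the move of $u$ takes $1-z_u$ units of that mass from the other members of $H$.

The moves are possible because the other members hold at least $1-z_u$ units of that mass. The winner always opens.

**Lemma 2.** *Suppose that all free mass has offset at most $R_{t-1}$ at the start of the phase. Then this remains true throughout the phase. The winner of a contest for a ball of radius $\rho$ holds only mass of offset at most $R_{t-1}+2\rho$.*

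*Proof.* Facilities that remain undecided only lose mass. Before its move, the winner holds mass originating in the ball, so it is within $R_{t-1}$ of some member of the ball. Hence it is within $R_{t-1}+2\rho$ of every member. ∎

### 2.3 Separating phase

The separating phase of stage $t$ is as follows.

1. Let $H$ be the set of all undecided facilities. Repeat steps 2 and 3 until $H$ is empty.
2. Run a contest on $H$. In its move, $u$ visits the other members of $H$ within distance $s_t$, **nearest first**, and takes their mass. It stops when $z_u=1$ or when it has emptied them all.
3. Remove the winner and all closed facilities from $H$.

**Lemma 3.** *Suppose that all free mass has offset at most $R_{t-1}$ at the start of the phase.*

1. *Members of $H$ hold only mass of offset at most $R_{t-1}$. A winner that takes mass only from facilities within distance $\delta\le s_t$ holds only mass of offset at most $R_{t-1}+\delta\le R_t$.*
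2. *A winner that stays undecided closes every other member of $H$ within distance $s_t$. At the end of the phase, any two undecided facilities are more than $s_t$ apart.*

*Proof.* A facility gains mass only by winning, and it then leaves $H$. This proves the first statement. A winner that stays undecided has emptied everything it could visit. Finally, two facilities that are undecided at the end were both winners. The later one was in $H$ when the earlier one won, and it was not closed. ∎

By induction on $t$, the hypothesis of Lemmas 2 and 3 holds in every stage. We conclude this section with the two properties that our algorithm shares with [7].

**Lemma 4.** *We always have $|S|=k$, and $\Pr[i\in S]=y_i$ for every $i$.*

*Proof.* By Lemma 3, at most one facility is undecided after the last stage. The total mass is the integer $k$, so none is, and $z$ is the indicator vector of a $k$-set. There are boundedly many contests, and each preserves the expectation of $z$. ∎

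## 3 Proof of the quotas

The arguments in this section hold for every sequence of winners.

**Lemma 5.** *$S$ meets the lower quotas with stretch $c_L=3+\dfrac{2\tau}{\beta(\tau-1)}$.*

*Proof.* Let $B=B(p,r)$, and let $t$ be the first stage with $2r\le\beta s_t$. Consider the first moment of stage $t$ at which $B$ is not full. It comes no later than the end of the covering phase.

Every covering contest held so far was for a ball of radius at most $r$. In earlier stages this is because $\beta s_{t-1}<2r$. In stage $t$ it is because $B$ was full and the smallest radius goes first. By Lemmas 2 and 3, the open facilities therefore hold only mass of offset at most $R_{t-1}+2r$.

They hold more than $\mathrm{vol}(B)-1$ units originating in $B$, and each of them holds one unit in total. So at least $\lfloor\mathrm{vol}(B)\rfloor$ open facilities lie in $B(p,3r+R_{t-1})$. Finally, $R_{t-1}\le\frac{\tau}{\tau-1}\cdot\frac{2r}{\beta}$. ∎

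**Lemma 6.** *$S$ meets the upper quotas with stretch $c_U=1+\dfrac{2\tau}{\tau-1}+2\max\{1,\beta\tau\}$.*

*Proof.* Let $X=S\cap B(p,r)=\{u_1,\dots,u_m\}$, listed in the order in which its members open, with the initially open ones first. Every member has positive $y$-value, so the case $m\le1$ is immediate. Assume $m\ge2$, and let $t$ be the first stage with $2r\le s_t$.

Let $\theta$ be the moment at which $u_{m-1}$ becomes open. By Lemma 3, at most one member of $X$ is undecided at the end of stage $t$, so $\theta$ comes no later than that. We claim that at time $\theta$ all mass held by $X$ has offset at most

$$R_{t-1}+\max\{2r,\beta s_t\}.\tag{1}$$

If $\theta$ precedes the separating phase of stage $t$, this follows from Lemmas 2 and 3. Suppose instead that $\theta$ lies in that phase. The members of $X$ that opened before the phase satisfy (1) by the same lemmas.

In this phase, no member of $X$ wins before time $\theta$ and stays undecided. Indeed, $u_{m-1}$ remains in $H$ until it wins and opens at time $\theta$, and any other such winner would have closed it. It follows that $u_m$ is still in $H$ at time $\theta$, so its mass has offset at most $R_{t-1}$.

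Any other member $u$ of $X$ that wins in this phase does so by time $\theta$, and its move leaves $u_m$ with positive mass. Since $u$ visits facilities nearest first, it takes mass only from facilities within distance $d(u,u_m)\le2r$. Lemma 3 now gives the claim.

At time $\theta$ the set $X$ holds more than $m-1$ units of mass. All of it originates within distance $r+R_{t-1}+\max\{2r,\beta s_t\}$ of $p$. If $t\ge2$, then $s_{t-1}<2r$, and this distance is at most $c_Ur$. If $t=1$, the term $\beta s_1$ can be dropped from (1), because covering moves in stage 1 have length zero. The distance is then at most $3r\le c_Ur$. In both cases $\mathrm{vol}(B(p,c_Ur))>m-1$. ∎

### 3.1 Running time of the algorithm

Let $n=|\mathcal F\cup\mathcal C|$. The number of stages is logarithmic in the ratio of the largest to the smallest positive distance. Each phase has at most $n$ contests, and there are at most $n^2$ balls to inspect.

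If $N$ is a common denominator of the $y_i$, all amounts of mass can be kept as multiples of $1/N$. Each $\lambda$ is therefore a solution of a linear program of polynomial size, and it can be sampled exactly in expected polynomial time. Together with Lemmas 4–6, this proves the main result.

**Theorem 1.** *For any finite metric space and any rational $y\in[0,1]^{\mathcal F}$ with integer sum $k$, one can sample in expected polynomial time a set $S$ of exactly $k$ facilities with $\Pr[i\in S]=y_i$, which always meets the lower quotas with stretch $c_L$ and the upper quotas with stretch $c_U$. In particular:*

- *$\tau=3$ and $\beta=2/3$ give $(c_L,c_U)=(7.5,\,8)$;*
- *for fixed rational $\epsilon\in(0,1]$, $\tau=2$ and $\beta=4/\epsilon$ give $(c_L,c_U)=(3+\epsilon,\,5+16/\epsilon)$.*

For example, with $y_i=k/|\mathcal F|$ we obtain a panel on which every person sits with the same probability. No ball is ever under-represented or over-represented on it, up to the stretch.

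### 3.2 Optimal stretch for one kind of quota

**Theorem 2.**

1. *With exactly $k$ facilities and marginals $y$, either kind of quota alone can be met with stretch 3 in expected polynomial time.*
2. *Without the marginals, one $k$-set meeting both kinds with stretch 3 can be found in polynomial time.*
3. *For every $k\ge2$ there is an instance in which, for any stretch $c<3$, every $k$-set misses some lower quota and some upper quota by $\lfloor k/2\rfloor$.*

*Proof.* For the first statement, run a single covering phase or a single separating phase with $s_1=\infty$. No facility remains undecided. The proof of Lemma 5, respectively Lemma 6, applies with $R_0=0$ and gives stretch 3. (The case of lower quotas is essentially that of [11].)

For the second statement, repeatedly choose a full ball of smallest radius $\rho$ and an undecided facility in it. Let this facility fill up from the other undecided facilities, nearest first. Free mass always has offset zero, and the move takes mass only from within distance $2\rho$. So the proof of Lemma 5 gives stretch 3. In the notation of Lemma 6, each of $u_1,\dots,u_{m-1}$ leaves mass at $u_m$ and hence takes mass only from within distance $2r$. This gives stretch 3 for the upper quotas.

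For the third statement, take $2k$ facilities with $y_i=1/2$, and one client $j_A$ for every $k$-set $A$ of facilities. Put $j_A$ at distance 1 from $A$ and at distance 3 from the other facilities. Any two facilities, and any two clients, are at distance 2. For $1\le c<3$ we have $B(j_A,1)=B(j_A,c)=A$, which has volume $k/2$. A $k$-set $S$ has $k$ members in this ball when $A=S$, and none when $A=\mathcal F\setminus S$. ∎

A natural way to strengthen negative correlation is to ask for a strongly Rayleigh distribution, such as a determinantal one. If such a distribution has fixed size, its support is the set of bases of a matroid [9]. This rules out upper quotas.

**Lemma 7.** *For every integer $c\ge1$ there is an instance on the line with the following property. No distribution with marginals $y$ whose support is the set of bases of a matroid always meets the upper quotas with stretch $c$.*

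*Proof.* Let $N=2c+1$. Place facilities at $1,\dots,2N$ with $y_i=1/N$, so that $k=2$. Every ball $B(i,c)$ has volume at most 1, so consecutive facilities are never open together. The matroid has no loops, so consecutive facilities are parallel in it. Parallelism is transitive, which forces rank 1, a contradiction. ∎

### 3.3 Applications to variants of the k-median problem

Given $y$, the least fractional connection cost of a client $j$ is

$$d_{av}(j)=\int_0^\infty\big(1-\mathrm{vol}(B(j,r))\big)^+\,dr .$$

**Lemma 8.** *Let $S$ have marginals $y$ and always meet the quotas with stretches $c_L$ and $c_U$. Then for all $j$, $r$ and integers $\ell\ge1$,*

$$\Pr\big[\,|S\cap B(j,c_Lc_Ur)|\ge\ell\,\big]\ \ge\ \min\{1,\ \mathrm{vol}(B(j,r))-\ell+1\}.$$

*In particular, $\mathbb E[d(j,S)]\le c_Lc_U\,d_{av}(j)$.*

*Proof.* If $\mathrm{vol}(B(j,c_Ur))\ge\ell$, the lower quota makes the event certain. Otherwise the upper quota shows that $Y=|S\cap B(j,r)|$ is always at most $\ell$. Then $\mathrm{vol}(B(j,r))=\mathbb E[Y]\le\ell-1+\Pr[Y=\ell]$. For the last statement, take $\ell=1$ and integrate over $r$. ∎

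Consider now the k-median problem with nonnegative opening costs and a list of *ball constraints*. A ball constraint is an integer lower or upper bound on the number of open facilities in a given ball $B(p,r)$. We add these constraints and the opening costs to LP(1), and round an optimal solution by Theorem 1. The expected opening cost equals the fractional one, and Lemma 8 bounds the connection cost. Hence we obtain the following.

**Theorem 3.** *Suppose that some set of exactly $k$ facilities satisfies all the ball constraints. In expected polynomial time we can open exactly $k$ facilities, at expected cost at most 60 times that of the best such set, so that always:*

- *every lower bound stated for $B(p,r)$ holds for $B(p,7.5r)$;*
- *every upper bound stated for $B(p,r)$ holds for $B(p,r/8)$.*

If we only want to keep pairs of open facilities apart, the constant of [7] can be almost retained. We show this in Appendix B.

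## 4 Upper quotas under a matroid constraint

Let $\mathcal M$ be a matroid of rank $k$ on $\mathcal F$, and let $y$ lie in its base polytope. We discard the facilities with $y_i=0$. Moving mass between nearby facilities may now leave the polytope, so we need a different argument.

For a nonempty set $X\subseteq\mathcal F$, let

$$X^+=\{i\in\mathcal F:\ d(i,X)\le\mathrm{diam}(X)\}.$$

Call $X$ *crowded* if $\mathrm{vol}(X^+)\le|X|-1$. If $X\subseteq B(p,r)$, then $X^+\subseteq B(p,3r)$. So a set with no crowded subset meets the upper quotas with stretch 3. Such sets form a simplicial complex $\mathcal K$, and we write $\mathcal K[U]$ for its restriction to $U\subseteq\mathcal F$.

For a complex $\mathcal L$, let $\eta(\mathcal L)$ be the least $h\ge0$ for which the reduced homology $\tilde H_{h-1}(\mathcal L;\mathbb Q)$ is nonzero, or $\infty$ if there is none. Thus $\eta(\{\emptyset\})=0$, and a cone has $\eta=\infty$. We use the following theorem of Aharoni and Berger [2, Theorem 4.5]; see [20, Theorem 5.1] for the homological form.

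> Let $\mathcal M$ be a matroid of rank $k$ and $\mathcal L$ a complex on the same ground set $V$. If $\eta(\mathcal L[U])+\mathrm{rank}(V\setminus U)\ge k$ for every $U\subseteq V$, then some base of $\mathcal M$ is a face of $\mathcal L$.

The main step is the following lemma, which we prove in Appendix A.

**Lemma 9.** *For every $U\subseteq\mathcal F$, we have $\eta(\mathcal K[U])\ge\mathrm{vol}(U)$.*

Since $y$ is in the base polytope, $\mathrm{rank}(\mathcal F\setminus U)\ge\mathrm{vol}(\mathcal F\setminus U)=k-\mathrm{vol}(U)$. So the theorem of Aharoni and Berger applies to $\mathcal K$, and we have proved the following.

**Theorem 4.** *For every finite metric space, every matroid on $\mathcal F$ and every $y$ in its base polytope, some base meets the upper quotas of $y$ with stretch 3.*

By Theorem 2, the constant cannot be improved even for uniform matroids. Theorem 4 also applies when there are several types of facility and each location can host at most one.

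**Corollary 1.** *Let $y^1,\dots,y^q\in[0,1]^{\mathcal F}$ have integer sums $k_1,\dots,k_q$, and suppose that $\sum_a y^a_i\le1$ for every $i$. Then there are disjoint sets $S_1,\dots,S_q$ with $|S_a|=k_a$, such that each $S_a$ meets the upper quotas of $y^a$ with stretch 3.*

*Proof.* Take $q$ copies of the space, at a common distance greater than three times its diameter, and put $y^a$ on copy $a$. Call a set independent if it uses each location in at most one copy and has at most $\sum_ak_a$ elements. This is a matroid, and the combined vector lies in its base polytope. Apply Theorem 4. The quota for a whole copy gives $|S_a|\le k_a$, and the size of a base forces equality. ∎

In particular, any $qk$ points of a metric space can be divided into $q$ groups of size $k$ so that no group has more than $\lceil|B(p,3r)|/q\rceil$ points in any ball $B(p,r)$.

## A Proof omitted from Section 4

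We use Meshulam's deletion and contraction method [16], in the form for hypergraphs found in [3]. Let $E$ be a nonempty face of a complex $\mathcal L$. Let $\mathcal L\setminus E$ consist of the faces that do not contain $E$, and let $\mathrm{lk}(E)$ be the link of $E$.

The complex $\mathcal L$ is the union of $\mathcal L\setminus E$ and the closed star of $E$, which is a cone. Their intersection is the join of the boundary of $E$ with $\mathrm{lk}(E)$, and its $\eta$ equals $\eta(\mathrm{lk}(E))+|E|-1$. The Mayer–Vietoris sequence gives

$$\eta(\mathcal L\setminus E)\ \ge\ \min\{\eta(\mathcal L),\ \eta(\mathrm{lk}(E))+|E|-1\}.\tag{2}$$

When $E$ is a single vertex $v$, it also gives

$$\eta(\mathcal L)\ \ge\ \min\{\eta(\mathcal L\setminus v),\ \eta(\mathrm{lk}(v))+1\}.\tag{3}$$

We apply (2) to the crowded sets in order of decreasing diameter. After each contraction, we use (3) to cut the contracted set off from the rest of the space.

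*Proof (of Lemma 9).* List the crowded sets as $X_1,\dots,X_M$ in order of nondecreasing diameter. This order has the property that

$$s<t\ \text{ and }\ X_s\cap X_t\neq\emptyset\quad\Longrightarrow\quad X_s\subseteq X_t^+.\tag{4}$$

Call a set *$t$-valid* if it contains none of $X_1,\dots,X_t$. For a $t$-valid set $T$ and a set $U$ disjoint from $T$, define

$$\mathcal K_t(T,U)=\{A\subseteq U:\ A\cup T\text{ is $t$-valid}\}.$$

We prove by induction on $t$ that, for all such $T$ and $U$,

$$\eta(\mathcal K_t(T,U))\ \ge\ \mathrm{vol}(U)-|T|.\tag{5}$$

The lemma is the case $t=M$, $T=\emptyset$. For $t=0$, the complex is a full simplex unless $U=\emptyset$, and (5) holds in both cases. Now let $t\ge1$, and write $X=X_t$ and $Z=X^+$.

*Claim.* If $T'\supseteq X$ is $(t-1)$-valid and $U'$ is disjoint from $T'$, then

$$\eta(\mathcal K_{t-1}(T',U'))\ \ge\ \mathrm{vol}(U'\setminus Z)-|T'\setminus X|.$$

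We prove the claim by a second induction, on $|U'\cap Z|$. Suppose first that $U'\cap Z=\emptyset$. If a set $X_s$ with $s<t$ meets $X$ and lies in $T'\cup U'$, then by (4) it lies in $T'$. This is impossible, since $T'$ is $(t-1)$-valid. Hence

$$\mathcal K_{t-1}(T',U')=\mathcal K_{t-1}(T'\setminus X,U'),$$

and the claim follows from (5) for $t-1$.

Otherwise, choose $v\in U'\cap Z$. Deleting $v$ leaves the complex $\mathcal K_{t-1}(T',U'-v)$, which satisfies the claimed bound by the second induction. If $\{v\}$ is not a face, this is the whole complex and we are done. If it is a face, its link is $\mathcal K_{t-1}(T'+v,U'-v)$. By the second induction, the link satisfies the claimed bound minus 1. Inequality (3) now proves the claim.

We return to (5). Let $\mathcal L=\mathcal K_{t-1}(T,U)$ and $E=X\setminus T$. The set $E$ is nonempty because $T$ is $t$-valid. We have $\eta(\mathcal L)\ge\mathrm{vol}(U)-|T|$ by induction. If $E$ is not a face of $\mathcal L$, then $\mathcal K_t(T,U)=\mathcal L$ and (5) follows.

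Otherwise $\mathcal K_t(T,U)=\mathcal L\setminus E$, and the link of $E$ is $\mathcal K_{t-1}(T\cup X,U\setminus X)$. Since $X$ is crowded, $\mathrm{vol}(Z)\le|X|-1$. The claim therefore gives

$$\begin{aligned}\eta(\mathrm{lk}(E))+|E|-1&\ \ge\ \mathrm{vol}(U)-(|X|-1)-|T\setminus X|+|X\setminus T|-1\\&\ =\ \mathrm{vol}(U)-|T|.\end{aligned}$$

Now (2) yields (5). ∎

## B Separating the facilities opened by a given rounding

For a point $p$, let $\rho(p)$ be the least radius with $\mathrm{vol}(B(p,\rho(p)))\ge1$. Call a procedure an *$\alpha$-rounding* if, for every fractional vector with integer sum $k$, it opens exactly $k$ facilities with those marginals and connects each client at expected cost at most $\alpha$ times its fractional cost. The guarantee of [7] is $\alpha=3.25$.

**Theorem 5.** *Let $0<\epsilon<1/2$. After a polynomial-time random preprocessing of $y$, any $\alpha$-rounding becomes an $\alpha\frac{1+2\epsilon}{1-2\epsilon}$-rounding in which any two open facilities $u,v$ satisfy $d(u,v)\ge\epsilon\min\{\rho(u),\rho(v)\}$.*

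*Proof.* Call two facilities *neighbours* if they violate this inequality. Run one separating phase in which a facility visits only its neighbours. If $u$ has a neighbour, then $u$ and its neighbours have total volume less than 1. So every winner empties its neighbours in $H$, and the support of the resulting vector $z$ contains no two neighbours. We also have $\mathbb E[z]=y$. Apply the given rounding to $z$. It remains to bound the fractional cost of a client $j$ under $z$.

Write $\rho=\rho(j)$. Every facility $u\in B(j,\rho)$ has $\rho(u)\le2\rho$. So every transfer to or from such a facility has length at most $2\epsilon\rho$. Each piece of mass moves at most once. Hence $z(B(j,r))<1$ for $r<(1-2\epsilon)\rho$, and $z(B(j,r))\ge1$ for $r\ge(1+2\epsilon)\rho$. Since $(1-z(B(j,r)))^+$ is nonincreasing in $r$,

$$\int_0^\infty\big(1-z(B(j,r))\big)^+dr\ \le\ \frac{1+2\epsilon}{1-2\epsilon}\int_0^{(1-2\epsilon)\rho}\big(1-z(B(j,r))\big)\,dr .$$

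The integral on the right is linear in $z$, so its expectation is at most $d_{av}(j)$. ∎
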